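\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{natbib}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\piamis}{\widehat{\Pi}^{\text{AMIS}}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}

\title{A Short Proof of Consistency for the Modified Adaptive Multiple
  Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The Adaptive Multiple Importance Sampling (AMIS) weights each
  simulation against the mixture of all the proposals, including those
  chosen after it was drawn. \citet{mps} obtained the strong
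  consistency of a modified AMIS through a law of large numbers on
  triangular arrays, an auxiliary estimator and a truncation to compact
  sets. We replace these tools with one variance bound and a pointwise
  bracket on the mixture. The proof takes about two pages and needs
  less regularity of the proposals and of the integrand. We also make
  explicit a tightness property on which the original argument relies.
  It holds automatically when the parameter space is closed, and an
  example shows that the theorem is false without it.
\end{abstract}

\section{Introduction}

Importance sampling estimates an integral
$\Pi(\psi)=\int\psi(x)\pi(x)\dd x$ by simulating from a proposal
distribution and weighting each draw with the ratio of the target
density to the proposal density. Since a good proposal is seldom known
in advance, adaptive schemes look for one in a parametric family
$Q(\theta)$, trying parameters $\hth_1,\hth_2,\ldots$ in turn. The
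Adaptive Multiple Importance Sampling (AMIS) of \citet{cornuet}
recycles all the samples drawn along the way. Following \citet{veach}
and \citet{owen}, it treats them as one sample from the mixture of the
proposals. The weight of a particle then depends on later proposals,
which themselves depend on that particle, and the estimator is biased.

\bigskip

\citet{mps} studied a modified AMIS, in which each parameter is learnt
from the latest sample only. Their main result, Theorem~4, is the
almost sure convergence of the recycled estimator when the number of
iterations goes to infinity. (Our numbering and comments refer to the
arXiv text of May 2014. We have not examined the proofs in the journal
version, \citealp{mps19}.) The later results we know of concern other
settings. \citet{portier} and \citet{thijssen} use martingales to treat
estimators in which each particle is weighted against its own proposal,
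and Remark~2 of the former explains that the method does not extend to
mixture weights. \citet{herold} do handle a mixture denominator, by
means of a uniform law of large numbers, but it has to lie in a compact
class and to contain a defensive component which bounds the weights.

\bigskip

The purpose of this note is to give a short proof of the theorem of
\citet{mps}. Their argument compares the AMIS with an auxiliary
estimator built on the limiting proposal. It goes through six lemmas,
three propositions and an imported weak law on triangular arrays. Ours
starts from the following observation. Once the parameters stay near
their limit, the final mixture can be bracketed by functions that are
\emph{already known when the particle is drawn}. The dependence on the
future then disappears, and the formula for the variance of an average
is the only probabilistic estimate left to make. The same formula also
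settles the learning process.

Bracketing by envelopes over shrinking balls is a classical device,
in the spirit of \citet{wald}. From \citet{mps} we keep the plan in two
stages, the first two moments of $\hth_t$, the idea that a
neighbourhood of the limit traps the parameters, the use of Ces\`aro's
lemma, and the lower bound on the mixture in \eqref{eq:bracket}.

\bigskip

Section~\ref{sec:scheme} recalls the algorithm and
Section~\ref{sec:results} states the results, which are proven in
Sections~\ref{sec:learning} and~\ref{sec:recycling}.
Section~\ref{sec:example}, which the proofs do not use, shows what can
go wrong at the boundary of the parameter space.

\section{The modified AMIS scheme}
\label{sec:scheme}

The target $\Pi$ and the proposals $Q(\theta)$,
$\theta\in\Theta\subset\R^d$, have densities $\pi(x)$ and $q(x,\theta)$
with respect to a $\sigma$-finite measure $\mathrm dx$ on a measurable
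space $\mathscr X$. The parameter to be learnt is
$\theta^\ast=\Pi(h)$, for a known function $h:\mathscr X\to\R^d$. We
fix a starting point $\hth_1$ and sample sizes $N_1,N_2,\ldots$, and
set $\Omega_t=N_1+\cdots+N_t$.

Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t-1$
samples. Given $\mathcal F_t$, iteration $t$ draws
$X^t_1,\ldots,X^t_{N_t}$ independently from the density
$q_t=q(\cdot,\hth_t)$. With the notation
\[
  \hQ_t(g)=\frac1{N_t}\sum_{i=1}^{N_t}g(X^t_i),
  \qquad
  Q_t(g)=\int g\,q_t\dd x,
\]
the next parameter is
\begin{equation}\label{eq:update}
  \hth_{t+1}=\hQ_t\big(\pi h/q_t\big).
\end{equation}
After $T$ iterations, the recycling step returns
\begin{equation}\label{eq:amis}
  \piamis_T(\psi)=\frac1{\Omega_T}\sum_{t=1}^T
  N_t\,\hQ_t\Big(\frac{\pi\psi}{D_T}\Big),
  \qquad\text{where}\quad
  D_T=\frac1{\Omega_T}\sum_{k=1}^T N_k\,q_k .
\end{equation}

\section{Consistency results}
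\label{sec:results}

\subsection{Assumptions on the proposals}

As in \citet{mps}, we suppose that $\theta^\ast$ and all the $\hth_t$
belong to $\Theta$, that $q(x,\theta)>0$ whenever $\pi(x)>0$, and that
$\theta\mapsto q(x,\theta)$ is continuous for each $x$. A ratio whose
numerator vanishes is read as $0$. Their two other regularity
conditions, joint lower semicontinuity of $q$ and uniform convergence
on compact subsets of $\mathscr X$, are not needed.

Write $q_\ast=q(\cdot,\theta^\ast)$,
$B_\delta=\{\theta\in\Theta:\|\theta-\theta^\ast\|\le\delta\}$ and
\[
  m_\delta(x)=\inf_{\theta\in B_\delta}q(x,\theta),
  \qquad
  M_\delta(x)=\sup_{\theta\in B_\delta}q(x,\theta).
\]
By continuity, these envelopes can be computed over a countable dense
subset of $B_\delta$, so they are measurable. Moreover
$m_\delta\uparrow q_\ast$ and $M_\delta\downarrow q_\ast$ pointwise as
$\delta\downarrow0$.

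\subsection{Consistency of the learning process}

\begin{defi}
  We write $h\in\mathscr G^2(\R^d)$ when
  $v(\theta)=\int\pi^2(x)\|h(x)\|^2/q(x,\theta)\dd x$ is finite and
  continuous on $\Theta$.
\end{defi}

One point of the original statement requires care. Section~4.2 of
\citet{mps} shows that the $\hth_t$ are tight in $\R^d$, and then treats
the resulting compact sets as subsets of $\Theta$, on which $v$ is
bounded. The property used there is thus
\begin{equation}\label{eq:T}\tag{T}
  \lim_{L\to\infty}\ \sup_t\ \prob\big(v(\hth_t)>L\big)=0 .
\end{equation}
That step is valid when $\Theta$ is closed, for instance when
$\Theta=\R^d$, and we prove \eqref{eq:T} in this case. For a general
open $\Theta$, both \eqref{eq:T} and their Theorems~2 and~4 can fail,
see Section~\ref{sec:example}. Part (ii) below shows that \eqref{eq:T}
excludes no case in which their Theorem~2, the convergence of $\hth_t$,
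is true.

\begin{theo}\label{thm:learning}
  Let $h\in\mathscr G^2(\R^d)$ and $N_t\to\infty$.
  \begin{enumerate}
  \item[(i)] Property \eqref{eq:T} holds if $\Theta$ is closed and,
    more generally, if $v$ is bounded on bounded subsets of $\Theta$.
  \item[(ii)] $\hth_t\to\theta^\ast$ in probability if and only if
    \eqref{eq:T} holds.
  \item[(iii)] If $\sum_t1/N_t<\infty$ then, almost surely, either
    $\hth_t\to\theta^\ast$ or $v(\hth_t)\to\infty$. Under
    \eqref{eq:T}, the first alternative has probability one.
  \end{enumerate}
\end{theo}

\subsection{Consistency of the final recycling scheme}

\begin{defi}
  We write $\varphi\in\mathscr H^2(\R)$ when
  $\theta\mapsto\int(\pi\varphi/q_\ast)^2(x)\,q(x,\theta)\dd x$ is
  finite on $\Theta$ and continuous at $\theta^\ast$.
\end{defi}

\citet{mps} require $\psi q_\ast/m_\eps\in\mathscr H^2(\R)$ for some
$\eps>0$. We only ask that, for some $\eps>0$,
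\begin{equation}\label{eq:H}\tag{H}
  C:=\sup_{\theta\in B_\eps}\int
  \Big(\frac{\pi(x)\psi(x)}{m_\eps(x)}\Big)^2q(x,\theta)\dd x<\infty .
\end{equation}
Their condition implies ours. Indeed it says that this very integral is
finite and continuous at $\theta^\ast$. The integral is then bounded on
some $B_{\eps'}$ with $\eps'\le\eps$, and $m_{\eps'}\ge m_\eps$ gives
\eqref{eq:H} for $\eps'$. The main theorem reads as follows.

\begin{theo}\label{thm:main}
  Let $h\in\mathscr G^2(\R^d)$ and $\sum_t1/N_t<\infty$. Suppose that
  $\psi q_\ast/m_\eps\in\mathscr H^2(\R)$ for some $\eps>0$, or merely
  that \eqref{eq:H} holds. If $\Theta$ is closed, or more generally
  under \eqref{eq:T},
  \[
    \lim_{T\to\infty}\piamis_T(\psi)=\Pi(\psi)
    \quad\text{almost surely.}
  \]
  Without \eqref{eq:T}, this limit still holds almost surely outside
  the event $\{v(\hth_t)\to\infty\}$.
\end{theo}

\section{Proof of the convergence of the learning process}
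\label{sec:learning}

\subsection{A variance bound}

A sequence of random functions $g_t$ on $\mathscr X$, with real or
vector values, is called \emph{predictable} if $g_t(x)$ is a jointly
measurable function of $x$ and of the first $t-1$ samples. Both $q_t$
and $D_t$ are predictable.

\begin{lem}\label{lem:var}
  Let $g_t$ be predictable, with $Q_t(\|g_t\|^2)\le c$ for all $t$ and
  some constant $c$. Then $\eta_t=\|\hQ_t(g_t)-Q_t(g_t)\|$ tends to $0$
  in probability if $N_t\to\infty$, and almost surely if
  $\sum_t1/N_t<\infty$.
\end{lem}
\begin{proof}
  Given $\mathcal F_t$, the $g_t(X^t_i)$ are iid with mean $Q_t(g_t)$,
  so $\esp(\eta_t^2)\le c/N_t$. This gives the first claim. If
  $\sum_t1/N_t<\infty$, then $\sum_t\eta_t^2$ has finite expectation,
  hence is almost surely finite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learning}}

\paragraph{Tightness.}
By \eqref{eq:update},
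$\esp\|\hth_{t+1}\|\le\Pi(\|h\|)\le v(\theta^\ast)^{1/2}$. Markov's
inequality shows that $\sup_t\prob(\|\hth_t\|>R)\to0$ as $R\to\infty$,
which gives \eqref{eq:T} when $v$ is bounded on bounded sets. A
continuous function on a closed $\Theta$ has this property, whence (i).

\paragraph{Convergence in probability.}
Apply Lemma~\ref{lem:var}, with $c=1$, to
$g_t=\big(1+v(\hth_t)\big)^{-1/2}\pi h/q_t$. Since
$Q_t(\pi h/q_t)=\theta^\ast$, we get
\begin{equation}\label{eq:step}
  \|\hth_{t+1}-\theta^\ast\|=\eta_t\,\big(1+v(\hth_t)\big)^{1/2}.
\end{equation}
Under \eqref{eq:T} the last factor is tight, so the product tends to
$0$ in probability. Conversely, if $\hth_t\to\theta^\ast$ in
probability, then $v(\hth_t)$ converges in probability and is therefore
tight. This proves (ii).

\paragraph{Almost sure convergence.}
If $\sum_t1/N_t<\infty$, then $\eta_t\to0$ almost surely. Fix an
outcome for which $\eta_t\to0$ and $v(\hth_t)\not\to\infty$. Choose
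$L>v(\theta^\ast)$ such that $v(\hth_t)\le L$ infinitely often, then
$r>0$ such that $v\le L$ on $B_r$. For all large $t$ we have
$\eta_t\sqrt{1+L}\le r$, and \eqref{eq:step} gives
\[
  v(\hth_t)\le L\ \Longrightarrow\ \hth_{t+1}\in B_r
  \ \Longrightarrow\ v(\hth_{t+1})\le L .
\]
Hence $v(\hth_t)\le L$ for all large $t$, and $\hth_t\to\theta^\ast$ by
\eqref{eq:step} again. Finally,
$\prob(v(\hth_t)\to\infty)\le\sup_t\prob(v(\hth_t)>L)$ for every
constant $L$, so this probability is zero under \eqref{eq:T}. This
proves (iii). \qed

\section{Proof of the convergence of the recycling scheme}
\label{sec:recycling}

We now prove Theorem~\ref{thm:main}. By Theorem~\ref{thm:learning}, it
suffices to show that $\piamis_T(\psi)\to\Pi(\psi)$ almost surely on
the event $E=\{\hth_t\to\theta^\ast\}$. Condition \eqref{eq:H} passes
to the positive and negative parts of $\psi$, so we may suppose that
$f=\pi\psi$ is nonnegative. It also implies that $f/m_\eps$ is finite
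almost everywhere and that
$\int f\dd x\le\int(f/m_\eps)\,q_\ast\dd x\le\sqrt C$.

\paragraph{Bracketing the mixture.}
Fix $\delta\in(0,\eps]$. On $E$ there is a finite random $\tau\ge1$
such that, for all $t>\tau$, we have $\hth_t\in B_\delta$ and thus
$m_\delta\le q_t\le M_\delta$. For any $t\le T$, the mixture $D_T$ is a
convex combination of $D_t$ and $q_{t+1},\ldots,q_T$. Therefore, on the
whole of $\mathscr X$,
\begin{equation}\label{eq:bracket}
  \frac{\Omega_T-\Omega_\tau}{\Omega_T}\,m_\delta\ \le\ D_T\ \le\
  \max(D_t,M_\delta)\qquad\text{for }\tau<t\le T.
\end{equation}
Set $\ell_t=f/\max(D_t,M_\delta)$ and $u=f/m_\delta$. Inserting
\eqref{eq:bracket} in \eqref{eq:amis} yields, for $T>\tau$,
\begin{equation}\label{eq:sandwich}
  \frac1{\Omega_T}\sum_{t=\tau+1}^TN_t\,\hQ_t(\ell_t)
  \ \le\ \piamis_T(\psi)\ \le\
  \frac1{\Omega_T-\Omega_\tau}\sum_{t=1}^TN_t\,\hQ_t(u).
\end{equation}
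We have $0\le\ell_t\le u\le f/m_\eps$. By \eqref{eq:H},
Lemma~\ref{lem:var} applies with $c=C$ to the two predictable sequences
$\mathbf 1\{\hth_t\in B_\delta\}\,\ell_t$ and
$\mathbf 1\{\hth_t\in B_\delta\}\,u$. The indicators equal $1$ for
$t>\tau$, so $\hQ_t(\ell_t)-Q_t(\ell_t)$ and $\hQ_t(u)-Q_t(u)$ tend to
$0$ almost surely on $E$. Since $\Omega_T\to\infty$, Ces\`aro's lemma
turns \eqref{eq:sandwich} into
\begin{equation}\label{eq:limits}
  \liminf_t Q_t(\ell_t)\le\liminf_T\piamis_T(\psi)
  \le\limsup_T\piamis_T(\psi)\le\limsup_t Q_t(u)
\end{equation}
almost surely on $E$.

\paragraph{Bounding the two ends.}
On $E$, $q_t\to q_\ast$ pointwise, and so $D_t\to q_\ast\le M_\delta$
by Ces\`aro's lemma. Fatou's lemma gives
\begin{equation}\label{eq:lower}
  \liminf_t Q_t(\ell_t)\ge\int f\,\frac{q_\ast}{M_\delta}\dd x .
\end{equation}
For $t>\tau$ we have $0\le q_t-m_\delta\le q_t$. The Cauchy--Schwarz
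inequality for the measure $(q_t-m_\delta)\dd x$, together with
\eqref{eq:H}, gives
\begin{equation}\label{eq:upper}
  Q_t(u)=\int f\dd x+\int u\,(q_t-m_\delta)\dd x
  \le\int f\dd x+\sqrt C\,\Big(1-\int m_\delta\dd x\Big)^{1/2}.
\end{equation}

\paragraph{Conclusion.}
Almost surely on $E$, the bounds \eqref{eq:limits}--\eqref{eq:upper}
hold for all $\delta=\eps/n$, $n\ge1$, at once. As $n\to\infty$,
$M_\delta\downarrow q_\ast$ and $m_\delta\uparrow q_\ast$. By monotone
convergence, the right-hand sides of \eqref{eq:lower} and
\eqref{eq:upper} both tend to $\int f\dd x=\Pi(\psi)$. \qed

\section{An example of collapse at the boundary}
\label{sec:example}

We show here that \eqref{eq:T} cannot be removed from
Theorem~\ref{thm:main} when $\Theta$ is only known to be open.

\paragraph{A scale model.}
Take $\mathscr X=\Theta=(0,\infty)$, with Lebesgue measure, and
\[
  \pi(x)=e^{-x},\qquad q(x,\theta)=\frac{\theta}{(x+\theta)^2},\qquad
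  h(x)=x,\qquad\psi(x)=1,
\]
so that $\theta^\ast=1$ and $\Pi(\psi)=1$. The set $\Theta$ is open and
stable under positive linear combinations, and $q$ is positive and
jointly continuous. We have $v(\theta)=(3+3\theta+\theta^2)/(4\theta)$,
hence $h\in\mathscr G^2(\R)$. The function
$\pi(x)/m_{1/2}(x)\le2(x+3/2)^2e^{-x}$ is bounded, hence
$\psi q_\ast/m_{1/2}\in\mathscr H^2(\R)$ by Scheff\'e's theorem. With
$N_t=2^t$ and $\hth_1=8^{-6}$, all the hypotheses written in
\citet{mps} are met.

\paragraph{Behaviour of the algorithm.}
Each $U^t_i=\hth_t/(X^t_i+\hth_t)$ is uniform on $(0,1)$. The event $A$
that $U^t_i\ge8^{-t}$ for all $t$ and $i$ thus has probability at least
$1-\sum_{t\ge1}4^{-t}=2/3$. On $A$,
\[
  X^t_i\le\frac{\hth_t}{U^t_i}\le8^t\,\hth_t
  \qquad\text{and}\qquad
  \frac{\pi(X^t_i)}{q_t(X^t_i)}\le\frac{\hth_t}{(U^t_i)^2}
  \le8^{2t}\,\hth_t .
\]
It follows that $\hth_{t+1}\le8^{3t}\,\hth_t^{\,2}$ and, by induction,
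that $\hth_t\le8^{-3t-3}$. Since $\Omega_TD_T\ge N_tq_t$ for $t\le T$,
we obtain on $A$, for every $T$,
\[
  \piamis_T(\psi)\le\sum_{t=1}^T\hQ_t(\pi/q_t)
  \le\sum_{t\ge1}8^{-t-3}<10^{-3}.
\]
Neither $\hth_t$ nor $\piamis_T(\psi)$ is consistent.

\section{Conclusion and discussion}

The strong consistency of the modified AMIS follows from the variance
of an average and the bracket \eqref{eq:bracket}. Because the bracket
holds at every point, no topology on $\mathscr X$ and no uniform
convergence enter the proof. Under the moment assumptions of
\citet{mps}, the estimator can fail only if the variance $v(\hth_t)$ of
the learning step tends to infinity, and this has probability zero when
$\Theta$ is closed.

The argument on the event $E$ in Section~\ref{sec:recycling} does not
use the update \eqref{eq:update}, only the fact that $\hth_t$ is
determined by the earlier samples. It therefore applies to the original
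AMIS of \citet{cornuet} too. Under \eqref{eq:H} and
$\sum_t1/N_t<\infty$, that estimator converges almost surely on the
event that its parameters tend to $\theta^\ast$. We have not studied
the probability of this event for the original learning rule.

\begin{thebibliography}{99}

\bibitem[Cornuet et~al.(2012)]{cornuet}
Cornuet, J.-M., Marin, J.-M., Mira, A., and Robert, C.~P. (2012).
Adaptive multiple importance sampling.
\emph{Scandinavian Journal of Statistics}, 39(4):798--812.

\bibitem[Herold et~al.(2026)]{herold}
Herold, J., G\"otz, M., and Schug, A. (2026).
Asynchronous, generation-free ABC: streaming AMIS reweighting for
heterogeneous simulator workloads on HPC. arXiv:2610.29506.

\bibitem[Marin et~al.(2012)]{mps}
Marin, J.-M., Pudlo, P., and Sedki, M. (2012).
Consistency of the Adaptive Multiple Importance Sampling.
arXiv:1211.2548, version dated 23 May 2014.

\bibitem[Marin et~al.(2019)]{mps19}
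Marin, J.-M., Pudlo, P., and Sedki, M. (2019).
Consistency of adaptive importance sampling and recycling schemes.
\emph{Bernoulli}, 25(3):1977--1998.

\bibitem[Owen and Zhou(2000)]{owen}
Owen, A. and Zhou, Y. (2000).
Safe and effective importance sampling.
\emph{Journal of the American Statistical Association},
95(449):135--143.

\bibitem[Portier and Delyon(2018)]{portier}
Portier, F. and Delyon, B. (2018).
Asymptotic optimality of adaptive importance sampling.
In \emph{Advances in Neural Information Processing Systems 31},
pages 3134--3144. arXiv:1806.00989.

\bibitem[Thijssen and Kappen(2018)]{thijssen}
Thijssen, S. and Kappen, H.~J. (2018).
Consistent adaptive multiple importance sampling and controlled
diffusions. arXiv:1803.07966.

\bibitem[Veach and Guibas(1995)]{veach}
Veach, E. and Guibas, L.~J. (1995).
Optimally combining sampling techniques for Monte Carlo rendering.
In \emph{Proceedings of SIGGRAPH '95}, pages 419--428.

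\bibitem[Wald(1949)]{wald}
Wald, A. (1949).
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20(4):595--601.

\end{thebibliography}

\end{document}
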